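# ADAPTIVE COLLOCATION BY COMPLEX RANDOM WALKS FOR HELMHOLTZ CONTROL IN TRAPPING RANDOM MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the Helmholtz equation in a random medium is difficult at large wave number $k$, because trapped waves can concentrate a fixed share of the expected cost on parameters of exponentially small probability. This paper introduces a collocation algorithm that finds these parameters by a random walk through complex parameter values. We treat the impedance problem in dimension $d=2,3$, with no nontrapping assumption. One random variable must change the refractive index monotonically, and strictly so near the observed region. The sources act on the boundary or, for Lipschitz media in star-shaped domains, sufficiently far outside the inhomogeneity. For Lipschitz media, fluctuations of size at least $1/k$, and a fixed control penalty, the algorithm attains expected relative optimality gap $\varepsilon$ with $O(k^{d-1}/\varepsilon)$ nodes and an expected $O(k^d/\varepsilon)$ exact PDE solves. These bounds do not depend on the number of random variables. A smooth example shows that $k^{d-1}$ nodes are necessary, up to a constant, for sampled models whose weights are not exponentially large. On the same example, Monte Carlo sampling and, for almost every value of an offset in the medium, collocation on prescribed grids need exponentially many nodes.

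**Key words.** PDE optimization, uncertainty, stochastic collocation, Helmholtz equation, trapping, adaptivity

**AMS subject classifications.** 35J05, 49M25, 65C05, 65N35, 90C15

## 1. Introduction

Many applications in acoustics call for sources that produce or suppress a wave in a medium known only statistically. The resulting optimization problem is usually discretized by solving the PDE at finitely many values of the random parameters, called nodes. Its cost is governed by how many nodes are needed and how hard they are to find.

Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [11, 12] select the nodes from adaptive sparse grids inside a trust-region method. Their guarantee is conditional on the reliability of an error indicator. The largest example in [11] is an acoustic control problem for the Helmholtz equation, for which the hypotheses of the theory were left unverified. We ask whether such problems can be solved, with a guarantee, using polynomially many PDE solves in the wave number $k$.

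Existing $k$-explicit analyses of the Helmholtz equation in random media assume that the medium is nontrapping, or that its fluctuations shrink as $k$ grows [6, 7, 9, 16]. Under trapping, the solution operator can be exponentially large, and its domain of holomorphy in the parameters exponentially small [22]. It is still polynomially bounded for most frequencies [13] and for most single-signed perturbations of the medium [23]. This suggests ignoring the exceptional parameters.

We show that they cannot be ignored, and that they can be found cheaply.

* Theorem 4.4 gives an algorithm whose cost is polynomial in $k$ and independent of the stochastic dimension, whatever the ray dynamics. It requires one monotone random variable and exterior sources (Assumptions 2.1 and 2.2). With boundary sources, the coefficient need only be bounded.
* Theorem 5.2 shows that for Lipschitz media the order $k^{d-1}$ of its number of nodes is optimal among sampled models without exponentially large weights.
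* Corollary 5.3 shows that Monte Carlo sampling and prescribed grids can require $e^{ck}$ nodes. In that example the indicator of [11] is exponentially small while the gradient error is of order one.

The algorithm rests on one observation. The largest intensity that the sources can create at a point is bounded by a positive harmonic function of the complexified random variable, and one PDE solve evaluates this function. A narrow resonance is invisible at most real nodes, but its Poisson kernel extends over the whole half-plane. A random walk biased by the harmonic function is therefore led to it, in a number of steps logarithmic in its inverse width.

Several ingredients are classical. Bounding parameter averages by harmonicity is spectral averaging [21]. Its physical counterparts include the invariance of the mean dwell time [18] and complex-frequency formulas for the local density of states [20]. The walk is a Doob transform [5] of the walk on spheres [15]. Sampling in proportion to the largest possible value of the integrand is the principle of optimal weighted least squares [3], and our final estimate is a stability argument of the type in [1]. The contributions claimed here are the node-selection algorithm, its complexity bound, and the lower bounds. We know of no earlier polynomial guarantee for this control problem under trapping.

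Section 2 states the problem. Section 3 constructs the harmonic function, and Section 4 presents and analyzes the algorithm. Section 5 contains the lower bounds. The PDE and ODE estimates are proved in the appendices. As in [11], cost is counted in PDE solves, which we take to be exact.

## 2. Problem Formulation

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outer normal $\nu$. Let $D_R\subset D$ be a nonempty open region of interest, and let $D_C\subset D$ be an open source region, possibly empty. Set $\mathcal F=L^2(D_C)\times L^2(\partial D)$. For $f=(f_C,f_\partial)\in\mathcal F$, the state solves

$$
-\Delta u-k^2q(y,\cdot)u=kf_C\ \text{ in }D,\qquad \partial_\nu u-iku=kf_\partial\ \text{ on }\partial D. \tag{2.1}
$$

The factor $k$ on the right is a normalization. We take $f=z+g$, where $g\in\mathcal F$ is a given disturbance and the deterministic control $z$ lies in a nonempty closed convex set $\mathcal Z\subset\mathcal F$. Given $w\in L^2(D_R)$ and $\alpha>0$, the problem is

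$$
\min_{z\in\mathcal Z}\ J(z)=\frac12\,\mathbb E\,\|u(y,\cdot\,;z)-w\|_{L^2(D_R)}^2+\frac\alpha2\|z\|_{\mathcal F}^2. \tag{2.2}
$$

**Assumption 2.1.** *The random parameter is $y=(t,\xi)$. The variable $t\in[-1,1]$ has a known bounded density. The variable $\xi$ is independent of $t$ and has any law that can be sampled. Moreover,*

$$q(y,x)=q_0(\xi,x)+\sigma\big(t\,q_1(\xi,x)+t^2q_2(\xi,x)\big),\qquad 0<\sigma\le1,$$

*with real measurable $q_j$. There are constants $K,q_{\min},r_0>0$ and $\kappa>1$ such that:*

1. *$|q_j|\le K$, $q\ge q_{\min}$, and $0\le2\kappa q_2\le q_1$ in $D$;*
2. *the closed $r_0$-neighborhood of $D_R$ lies in $D$, and $q_1\ge q_{\min}$ there.*

We call the medium *Lipschitz* if each $q_j(\xi,\cdot)$ extends to a $K$-Lipschitz function on $\mathbb R^d$.

The model of [11] is $q=(1+\sigma\sum_m y_m\epsilon_m)^2$, where the $\epsilon_m$ are Karhunen–Loève modes of a Matérn kernel. Since this kernel is positive, $\epsilon_1$ can be taken strictly positive by the Perron–Frobenius theorem. Thus $q=(n_0+\sigma t\psi)^2$ with $\psi>0$ and $t$ a multiple of $y_1$. Assumption 2.1 then holds whenever the refractive index is uniformly positive and $\overline{D_R}\subset D$.

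**Assumption 2.2.** *Either $D_C=\emptyset$, or all of the following hold:*

1. *the medium is Lipschitz, and $q=1$ for $|x|\ge R_1$;*
2. *$x\cdot\nu$ has a positive lower bound on $\partial D$;*
3. *$\overline{B(0,R_2)}\subset D$ and $D_C\cap B(0,R_2)=\emptyset$, where $R_2=R_2(R_1,K,q_{\min})$ is the radius in Lemma A.2.*

Throughout, $k\ge k_0\ge1$. The constants $k_0,c,C$ depend only on the geometry and the bounds in these assumptions. In particular, they do not depend on $k$, $\sigma$, or the dimension of $\xi$. Define

$$
(\beta_k,\Lambda_k)=\begin{cases}\big(k^{d-1}+k^{d-2}/\sigma,\ k\big)&\text{for Lipschitz media},\\ \big(k^{d-1}/\sigma,\ k^{4/3}\big)&\text{otherwise}.\end{cases}
$$

For $V\in L^\infty(D)$ we use the symmetric bilinear form

$$\mathfrak a_V(u,v)=\int_D(\nabla u\cdot\nabla v-Vuv)-ik\int_{\partial D}uv .$$

**Lemma 2.3.** *Let $\operatorname{Im}V\ge0$ and $V=V_0+V_1$, with $V_0$ real and Lipschitz on $\mathbb R^d$ and $V_1\in L^\infty(D)$. Put $\tau_0=1+\|\nabla V_0\|_\infty^{1/2}+\|V_1\|_\infty^{2/3}$. Then $\mathfrak a_V$ defines an isomorphism $H^1(D)\to H^1(D)^*$ whose inverse has norm at most $(1+k+\|V\|_\infty)^Ce^{C\tau_0}$.*

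Bounds of this type are known for the radiation condition [2, 4, 10]; Appendix A gives a proof for our setting. The lemma shows that (2.1) is uniquely solvable, with solution operator bounded by $e^{C\Lambda_k}$ uniformly in $y$. Hence $J$ is continuous and strongly convex, and has a unique minimizer $z_*$.

## 3. A Harmonic Majorant

### 3.1. Green's Functions

Fix $x\in D_R$ and $V$ with $\operatorname{Im}V\ge0$. Let $\phi$ be the fundamental solution of $-\Delta$ centered at $x$, multiplied by a smooth real cutoff supported in $B(x,r_0)$ and equal to one near $x$. We use translates of a single cutoff. Then $\phi\in L^2(D)$ and $-\Delta\phi=\delta_x-\vartheta$, with $\vartheta$ smooth and real. Define

$$G=\phi+v,\qquad \mathfrak a_V(v,\varphi)=\int_D(\vartheta+V\phi)\varphi\quad\forall\varphi\in H^1(D). \tag{3.1}$$

Computing $G$ is one PDE solve. By interior regularity, $v\in H^2_{\rm loc}(D)\subset C(D)$. Thus $\operatorname{Im}G(x)=\operatorname{Im}v(x)$ is well defined.

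**Lemma 3.1.** *If $\mathfrak a_V(u,\varphi)=\int_DF\varphi+\int_{\partial D}f\varphi$ for all $\varphi\in H^1(D)$, with $F$ and $f$ square integrable, then*

$$u(x)=\int_DGF+\int_{\partial D}Gf. \tag{3.2}$$

*Moreover,*

$$\operatorname{Im}G(x)=\int_D\operatorname{Im}V\,|G|^2+k\int_{\partial D}|G|^2. \tag{3.3}$$

*Proof.* Since $-\Delta u=Vu+F$,

$$u(x)=\int_D\phi F+\int_D(\vartheta+V\phi)u=\int_D\phi F+\mathfrak a_V(v,u).$$

Symmetry of $\mathfrak a_V$ gives (3.2). Subtracting from (3.1) its complex conjugate equation gives

$$\mathfrak a_V(\operatorname{Im}v,\varphi)=\int_D\operatorname{Im}V\,\overline G\varphi+k\int_{\partial D}\overline G\varphi.$$

Now apply (3.2) to $\operatorname{Im}v$. □

### 3.2. Complex Parameters

The change of variables

$$s=t+\frac{t^2-1}{2\kappa},\qquad t(s)=-\kappa+\sqrt{\kappa^2+1+2\kappa s},$$

preserves $[-1,1]$. It maps the quadrant $\{\operatorname{Re}t>-\kappa,\ \operatorname{Im}t>0\}$ onto the upper half-plane $\mathbb H$. Since $ds/dt\ge1-1/\kappa$ on $[-1,1]$, the random variable $s$ has a bounded density $\rho$, which we extend by zero. For $s\in\mathbb H$,

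$$\operatorname{Im}q=\sigma\operatorname{Im}t\,(q_1+2q_2\operatorname{Re}t)\ge0. \tag{3.4}$$

Fix $\xi$ and $x\in D_R$. Let $G_s$ be the function (3.1) for $V=k^2q(t(s),\xi,\cdot)$, and set

$$h(s)=k^{d-1}+k\operatorname{Im}G_s(x). \tag{3.5}$$

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, $h$ is harmonic in $\mathbb H$, continuous up to $[-1,1]$, and at least $k^{d-1}$. There is a constant $C_0$ such that the following hold uniformly in $\xi$, $x$, and $a\in[-1,1]$.*

* *(a) $k^2\|G_a\|^2_{L^2(D_C)}+k^2\|G_a\|^2_{L^2(\partial D)}\le Ch(a)$.*
* *(b) $h(i)\le C\beta_k$.*
* *(c) For every $0<\eta\le e^{-C_0\Lambda_k}$,*

$$h(a)\le1/\eta,\qquad |h(s)-h(a)|\le1\quad\text{if }s\in\mathbb H,\ |s-a|\le\eta. \tag{3.6}$$

*Proof.* By (3.4) and Lemma 2.3, the solution $v_s$ of (3.1) is holomorphic in $s$ on a neighborhood of $\mathbb H\cup[-1,1]$. By interior regularity, so is $v_s(x)$. Hence $h$ is harmonic, and (3.3) gives $h\ge k^{d-1}$.

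For real $a$, (3.3) reads $h(a)=k^{d-1}+k^2\|G_a\|^2_{L^2(\partial D)}$. This proves (a) if $D_C=\emptyset$. Lemma A.2 supplies the remaining term.

We have $\operatorname{Re}t(i)>0$ and $\operatorname{Im}t(i)>0$. Thus $\operatorname{Im}q\ge c\sigma$ and $|q-q_0|\le C\sigma$ on $B(x,r_0)$ when $s=i$. Lemma A.1 gives (b).

Lemma 2.3 and a Neumann series show that $v_s(x)$ is holomorphic and bounded by $e^{C\Lambda_k}$ in a disc of radius $e^{-C\Lambda_k}$ about $a$. Cauchy's estimate gives (c). □

## 4. Adaptive Collocation

### 4.1. Selection of a Node

Let $P(s,a)=\operatorname{Im}s/(\pi|s-a|^2)$ be the Poisson kernel of $\mathbb H$. It is a Cauchy density in $a$.

**Algorithm 4.1. Node Selection.** Given $h$ and $\eta\in(0,1]$:

1. **Initialization.** Set $s=i$ and $\delta=\eta^3/6$.
2. **Walk.** While $\operatorname{Im}s>\delta|s+i|^2$, draw $s'$ uniformly from the circle $|s'-s|=\frac12\operatorname{Im}s$, and replace $s$ by $s'$ with probability $h(s')/(3h(s))$.
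3. **Return to the real axis.** Draw $a$ from the density $\frac12P(s,\cdot)+\frac12P(i,\cdot)$.
4. **Weight.** Return $a$ and

$$\omega=\frac{h(i)}{h(s)}\cdot\frac{\rho(a)}{P(i,a)}\cdot\frac{2P(s,a)}{P(s,a)+P(i,a)}.$$

If $|a|>1$, then $\omega=0$ and the node contributes nothing.

**Lemma 4.2.** *Let $h\ge1$ be harmonic in $\mathbb H$, continuous up to $[-1,1]$, and satisfy (3.6). Then Algorithm 4.1 uses an expected $O(1+\log(1/\eta))$ evaluations of $h$. For every measurable $F\ge0$,*

$$\mathbb E[\omega F(a)]=\int_{-1}^1F\rho,\qquad\text{and}\qquad \omega\,h(a)\le8\pi\|\rho\|_\infty\,h(i)\quad\text{almost surely}. \tag{4.1}$$

*Proof.* Harnack's inequality in the disc of radius $\operatorname{Im}s$ about $s$ gives $h(s')\le3h(s)$. By the mean value property, each proposal is accepted with probability exactly $1/3$. The accepted point has density $h(s')/h(s)$ relative to the uniform law on the circle.

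Let $s_0=i,s_1,\dots,s_T$ be the accepted points. Write $\mathbb P_0$ and $\mathbb E_0$ for the free walk, in which every proposal is accepted. On $\{T\ge j\}$, the law of $(s_0,\dots,s_j)$ has density $h(s_j)/h(i)$ relative to $\mathbb P_0$.

*Cost.* Each free step multiplies $\operatorname{Im}s$ by an independent factor $1+\frac12\sin\theta$, with $\theta$ uniform. The inequality $\sqrt{1+r}\le1+r/2-r^2/8+r^3/16$ gives

$$\mathbb E_0\sqrt{\operatorname{Im}s_j}\le(63/64)^j.$$

Harnack's inequality in $\mathbb H$ gives $h(s)/h(i)\le|s+i|^2/\operatorname{Im}s$. On $\{T>j\}$ we therefore have $h(s_j)/h(i)\le1/\delta$, and also $\operatorname{Im}s_j>\delta$. Consequently,

$$\mathbb P(T>j)\le\delta^{-1}\,\mathbb P_0(\operatorname{Im}s_j>\delta)\le\delta^{-3/2}(63/64)^j.$$

Both walks stop almost surely, and $\mathbb ET\le96\log(1/\delta)+65$. The expected number of evaluations is $3\,\mathbb ET+1$.

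*Unbiasedness.* The stopped free walk stays in a compact subset of $\mathbb H$. Hence $P(s_{j\wedge T},a)$ is a bounded martingale, and $\mathbb E_0P(s_T,a)=P(i,a)$. Integrating first over the draw in Step 3, we obtain

$$\mathbb E[\omega F(a)]=\mathbb E\Big[\frac{h(i)}{h(s_T)}\int F\rho\,\frac{P(s_T,\cdot)}{P(i,\cdot)}\Big]=\int F\rho\,\frac{\mathbb E_0P(s_T,\cdot)}{P(i,\cdot)}=\int F\rho .$$

*Size of the weight.* Let $|a|\le1$ and $s=s_T$. Since $\rho(a)/P(i,a)\le2\pi\|\rho\|_\infty$, it suffices to show that

$$\frac{h(a)}{h(s)}\cdot\frac{2P(s,a)}{P(s,a)+P(i,a)}\le4.$$

If $|s-a|\le\eta$, then $h(a)\le h(s)+1\le2h(s)$, and the second factor is at most $2$. Otherwise the first factor is at most $1/\eta$, and the second is at most

$$\frac{2(1+a^2)\operatorname{Im}s}{|s-a|^2}\le\frac{4\delta|s+i|^2}{|s-a|^2}\le4\delta\Big(1+\frac{\sqrt2}\eta\Big)^2\le\frac{24\delta}{\eta^2}=4\eta.\qquad\square$$

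### 4.2. The Algorithm

**Algorithm 4.3. Optimization with Adapted Nodes.** Given $N$, set $\eta=e^{-C_0\Lambda_k}$.

1. **Nodes.** Independently for $n=1,\dots,N$, draw $\xi_n$ from its law and $x_n$ uniformly from $D_R$. Apply Algorithm 4.1 to the corresponding function (3.5) to obtain $(a_n,\omega_n)$.
2. **Model.** If $\omega_n>0$, set $y_n=(t(a_n),\xi_n)$ and compute $G_{a_n}$. Define

$$J_N(z)=\frac{|D_R|}{2N}\sum_{n=1}^N\omega_n\,|u(y_n,x_n;z)-w(x_n)|^2+\frac\alpha2\|z\|^2_{\mathcal F}.$$

3. **Minimization.** Return the minimizer $z_N$ of $J_N$ over $\mathcal Z$.

By (3.2), the affine map $z\mapsto u(y_n,x_n;z)$ is determined by $G_{a_n}$, so Step 3 needs no PDE solves. If $\mathcal Z$ is a subspace, it reduces to a positive definite linear system of order $N$. The constant $C_0$ may be overestimated, at a proportional increase in cost. The nodes do not depend on $w$, $g$, $\alpha$, or $\mathcal Z$.

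**Theorem 4.4.** *Suppose Assumptions 2.1 and 2.2 hold. Then Algorithm 4.3 performs an expected number of at most $C\Lambda_kN$ PDE solves, and*

$$\mathbb E\,J(z_N)\le\Big(1+\frac{\alpha+C\beta_k}{\alpha N}\Big)^2J(z_*). \tag{4.2}$$

*For every fixed $z$, the model gradient is unbiased and satisfies*

$$\mathbb E\,\|\nabla J_N(z)-\nabla J(z)\|^2\le C\beta_kJ(z)/N. \tag{4.3}$$

*In particular, let the medium be Lipschitz, $\sigma\ge1/k$, and $\alpha,\varepsilon\in(0,1]$. Then $\mathbb E\,J(z_N)\le(1+\varepsilon)J(z_*)$ is attained with $O(k^{d-1}/(\alpha\varepsilon))$ nodes and an expected $O(k^d/(\alpha\varepsilon))$ PDE solves.*

*Proof.* Each evaluation of $h$ is one PDE solve, so the cost follows from Lemma 4.2. Write $J_N=N^{-1}\sum_n\ell_n$, where

$$\ell_n(z)=\tfrac12|D_R|\,\omega_n|u(y_n,x_n;z)-w(x_n)|^2+\tfrac\alpha2\|z\|^2=\tfrac12\|L_nz-c_n\|^2$$

with a linear map $L_n:\mathcal F\to\mathbb C\times\mathcal F$. The $\ell_n$ are independent and identically distributed, and $\mathbb E\,\ell_n(z)=J(z)$ by (4.1). Combining (3.2), Proposition 3.2(a), (4.1), and Proposition 3.2(b) gives

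$$\|L_n\|^2\le\alpha+C\omega_nh(a_n)\le\alpha+C\beta_k=:B\quad\text{almost surely}.$$

The same estimates give $\|\nabla\ell_n(z)-\alpha z\|^2\le C\beta_k\ell_n(z)$. Independence then yields (4.3).

For (4.2), add one more independent sample, and let $e=z_N-z_{N+1}$. The function $\sum_{n\le N}\ell_n$ is $\alpha N$-strongly convex. Adding the variational inequalities for $z_N$ and $z_{N+1}$ therefore gives

$$\alpha N\|e\|^2\le\operatorname{Re}\langle\nabla\ell_{N+1}(z_{N+1}),e\rangle\le\sqrt B\,\|L_{N+1}z_{N+1}-c_{N+1}\|\,\|e\|.$$

The triangle inequality now gives $\ell_{N+1}(z_N)\le\theta^2\ell_{N+1}(z_{N+1})$, where $\theta=1+B/(\alpha N)$. By independence and exchangeability,

$$\mathbb E\,J(z_N)=\mathbb E\,\ell_{N+1}(z_N)\le\theta^2\,\mathbb E\,J_{N+1}(z_{N+1})\le\theta^2\,\mathbb E\,J_{N+1}(z_*)=\theta^2J(z_*).$$

The last assertion follows by taking $N=\lceil3B/(\alpha\varepsilon)\rceil$. □

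By strong convexity, that choice of $N$ also gives $\mathbb E\|z_N-z_*\|^2\le2\varepsilon J(z_*)/\alpha$.

## 5. Lower Bounds

### 5.1. A Problem with Trapped Waves

We use a radial well surrounded by a barrier, as in [19]. Its profile is chosen so that different modes resonate at different parameter values. No attempt is made to optimize constants.

Write $\zeta=\log|x|$ and $\hat x=x/|x|$. Let

$$D=\{-L<\zeta<4\},\qquad D_R=\{|\zeta|<1\},\qquad D_C=\emptyset,$$

where $L$ is a large constant fixed in Appendix B. Choose a smooth function $\Psi_0\ge1$ such that:

* $\Psi_0=500-2\zeta^2$ on $[-1,1]$;
* $\Psi_0\le498$ on $(-\infty,-1]\cup[1,3]$;
* $\Psi_0=498$ for $\zeta\le-2$, and $\Psi_0=e^{2\zeta}$ for $\zeta\ge2$.

Choose $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The only random variable is $t$, uniform on $[-1,1]$. Set $\sigma=1/16$. For a deterministic offset $\gamma\in[-1,1]$, define

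$$\Psi=\Psi_0+\sigma(t+\gamma)\chi,\qquad q=|x|^{-2}\big(\Psi-(d-2)k^{-10}\hat x_d^{\,2}\big).$$

This medium is smooth and satisfies Assumptions 2.1 and 2.2 with uniform constants. For $d=2$ it does not depend on $k$. In this section $k$ is a large integer.

Let $(\lambda_m,Y_m)$ be orthonormal eigenpairs of the operator

$$-\Delta_{S^{d-1}}+(d-2)^2/4+(d-2)k^{-8}\hat x_d^{\,2}$$

on the unit sphere. Let $\mathcal Z$ consist of all data supported on the outer sphere. It has an orthonormal basis $e_m$ proportional to $Y_m$. Let $S(t)$ map such data to $u|_{D_R}$. By separation of variables, $S(t)e_m$ is a radial function times $Y_m$. These functions are therefore orthogonal in $L^2(D_R)$.

The set $\mathcal M=\{m:\ 499.25\le\lambda_m/k^2\le499.75\}$ has between $ck^{d-1}$ and $Ck^{d-1}$ elements. We take

$$w=0,\qquad g=|\mathcal M|^{-1/2}\sum_{m\in\mathcal M}e_m.$$

The task is thus to keep the disturbance $g$ out of $D_R$. For $m\in\mathcal M$ put

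$$E_m(t)=500+\sigma(t+\gamma)-\lambda_m/k^2\in[1/8,7/8].$$

Call $m$ *resonant at $t$* if $|E_m(t)-\sqrt2(2j+1)/k|<e^{-k/80}$ for some integer $j\ge0$. Let $\mathcal R_k\subset[-2,2]$ be the set of values of $t+\gamma$ at which some mode is resonant. For large $k$,

$$|\mathcal R_k|\le Ck^de^{-k/80}\le e^{-k/100}.$$

**Lemma 5.1.** *For large $k$, uniformly in $\gamma$, $t$, and $m\in\mathcal M$:*

* *(a) $\mathbb E\|S(t)e_m\|^2_{L^2(D_R)}\ge c_1>0$;*
* *(b) if $m$ is not resonant at $t$, then $\sup_{D_R}|S(t)e_m|\le Ck^4e^{-k/80}$;*
* *(c) at most two modes are resonant at any $t$.*

The proof is given in Appendix B.

### 5.2. Sampled Models

A *sampled model* with nodes $t_1,\dots,t_N\in[-1,1]$ is a function

$$\widehat J(z)=\frac12\sum_{n=1}^N\int_{D_R}|S(t_n)(z+g)|^2\,d\mu_n+\frac\alpha2\|z\|^2,\qquad \sum_n|\mu_n|(D_R)\le e^{k/100},$$

where the measures $\mu_n$ are either all real multiples of Lebesgue measure or all nonnegative. The first case is stochastic collocation with weights of either sign. The second includes Algorithm 4.3, whose weights satisfy $\omega_n\le C\beta_k/k^{d-1}\le C$ in this example.

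**Theorem 5.2.** *There are $c,c_0>0$ such that, for each $\alpha>0$, all sufficiently large integers $k$, and all $\gamma\in[-1,1]$, the problem of Section 5.1 has the following property. Suppose a sampled model has at most $ck^{d-1}$ nodes, or has no node with $t_n+\gamma\in\mathcal R_k$. Then each of its stationary points $\hat z$ satisfies*

$$J(\hat z)\ge c_0,\qquad\text{whereas}\qquad J(z_*)\le\alpha/2.$$

*Proof.* First, $J(z_*)\le J(-g)=\alpha/2$.

Choose $c$ so that $ck^{d-1}\le|\mathcal M|/4$. By Lemma 5.1(c), under either hypothesis at least half of the modes in $\mathcal M$ are resonant at no node. Let $\Pi$ be the orthogonal projection onto their span. Then $\|\Pi g\|^2\ge1/2$.

Define $\mathfrak h(f,v)=\sum_n\int S(t_n)f\;\overline{S(t_n)v}\,d\mu_n$. For $v$ in the range of $\Pi$, Lemma 5.1(b) gives

$$\sup_{D_R}|S(t_n)v|\le Ck^5e^{-k/80}\|v\|\le e^{-k/100}\|v\|.$$

Hence $|\mathfrak h(v,v)|\le e^{-k/100}\|v\|^2$. Stationarity means that $\alpha\langle\hat z,v\rangle=-\mathfrak h(\hat z+g,v)$ for all $v\in\mathcal Z$.

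If the $\mu_n$ are multiples of Lebesgue measure, then $\mathfrak h$ is diagonal in the basis $e_m$. It follows that $\|\Pi\hat z\|\le2e^{-k/100}/\alpha$ for large $k$.

If the $\mu_n$ are nonnegative, then $\hat z$ minimizes $\widehat J$, so $\mathfrak h(\hat z+g,\hat z+g)\le2\widehat J(-g)=\alpha$. Taking $v=\Pi\hat z$ and applying the Cauchy–Schwarz inequality to $\mathfrak h$ gives $\|\Pi\hat z\|\le\alpha^{-1/2}e^{-k/200}$.

In both cases, orthogonality and Lemma 5.1(a) give, for large $k$,

$$J(\hat z)\ge\tfrac12c_1\|\Pi(\hat z+g)\|^2\ge c_1/5=:c_0.\qquad\square$$

Fix $\alpha\le c_0/2$. We say that a model *fails* if all its stationary points satisfy $J(\hat z)\ge4J(z_*)$. Theorem 5.2 shows that every sampled model with at most $ck^{d-1}$ nodes fails, however the nodes are chosen. Thus the exponent in the node count of Theorem 4.4 is optimal.

**Corollary 5.3.** *For this problem and this $\alpha$, the following hold.*

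* *(a) For large $k$, a sampled model with at most $e^{k/200}$ random nodes, each uniformly distributed, fails with probability at least $1-e^{-k/200}$. The nodes need not be independent.*
* *(b) Let $T_k\subset[-1,1]$ be sets of at most $e^{k/200}$ points that do not depend on $\gamma$. For almost every $\gamma$ and all large $k$, every sampled model with nodes in $T_k$ fails.*
* *(c) For almost every $\gamma$ and all large $k$, every rule in the nested Clenshaw–Curtis family with at most $e^{k/200}$ nodes gives $\|\nabla\widehat J(0)\|\le Ce^{-k/50}$, while $\|\nabla J(0)\|\ge c_1$.*

*Proof.* Part (a) follows from Theorem 5.2 and a union bound.

The offsets $\gamma$ for which $T_k+\gamma$ meets $\mathcal R_k$ have measure at most $e^{-k/200}$. The Borel–Cantelli lemma gives (b).

For (c), let $T_k$ be the largest of these grids. Its nodes are nonresonant for almost every $\gamma$ and all large $k$. The weights are positive with sum one, and the gradient at a node is

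$$S(t)^*S(t)g=|\mathcal M|^{-1/2}\sum_{m\in\mathcal M}\|S(t)e_m\|^2e_m.$$

Both bounds now follow from Lemma 5.1. □

For one random variable, the indicator of [11] is the norm of the difference between the gradients on two consecutive grids. By (c), the model gradient and the indicator are both exponentially small at $z=0$, although the true gradient is not. By (b), selecting adaptively among prescribed nodes does not help.

## 6. Conclusions

In a trapping random medium, exponentially rare resonances can determine the optimal control, and standard sampling can appear converged while missing all of them. With one monotone random variable and exterior sources, a walk through damped problems locates these resonances at polynomial cost. For Lipschitz media with $\sigma\ge1/k$, it produces a convex model with the optimal order $k^{d-1}$ of nodes.

Three questions remain. First, the number of PDE solves exceeds the number of nodes by the factor $\Lambda_k$, and we have not shown this factor to be necessary. Second, Theorem 4.4 does not cover sources inside the random medium, so it does not apply to the configuration in [11] in which the random field extends over the loudspeakers. Third, we have not analyzed spatial discretization or rounding, and we report no numerical experiments. Nodes near narrow resonances give ill-conditioned equations, and the accuracy needed there requires a separate study.

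## Appendix A. Estimates for the Helmholtz Equation

In this appendix, $\|\cdot\|_\Omega$ denotes the norm of $L^2(\Omega)$.

*Proof of Lemma 2.3.* Take a ball $B\supset\overline D$ and coordinates in which $|x|\ge1$ on $B$. Extend $V_1$ by zero, and let $\tau$ be a large multiple of $\tau_0$. We have

$$e^{\tau|x|^2/2}(\Delta+V_0)e^{-\tau|x|^2/2}=A_++A_-,$$

where $A_+=\Delta+\tau^2|x|^2+V_0$ is symmetric and $A_-=-\tau(2x\cdot\nabla+d)$ is skew. Their commutator is

$$[A_+,A_-]=-4\tau\Delta+4\tau^3|x|^2+2\tau\,x\cdot\nabla V_0.$$

Hence $\|(A_++A_-)v\|_B^2\ge3\tau^3\|v\|_B^2$ for $v\in C_c^\infty(B)$. Absorbing $V_1$ and removing the weight gives

$$\|\varphi\|_B\le e^{C\tau}\|(\Delta+V)\varphi\|_B\qquad\forall\varphi\in C_c^\infty(B).$$

Suppose $\mathfrak a_V(u,\cdot)=\ell\in H^1(D)^*$. Let $H$ denote quantities of the form $(1+k+\|V\|_\infty)^Ce^{C\tau_0}$. By the Hahn–Banach theorem, there is $W\in L^2(B)$ with $-(\Delta+V)W=\bar u1_D$ and $\|W\|_B\le e^{C\tau}\|u\|_D$. Interior regularity in $B$ gives $\|W\|_{H^2(D)}\le H\|u\|_D$. Green's formula yields

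$$\|u\|_D^2=\ell(W)-\int_{\partial D}u\,(\partial_\nu W-ikW).$$

Thus $\|u\|_D\le H(\|\ell\|+\|u\|_{\partial D})$. The imaginary and real parts of $\mathfrak a_V(u,\bar u)=\ell(\bar u)$ give

$$k\|u\|_{\partial D}^2\le\|\ell\|\,\|u\|_{H^1},\qquad \|u\|_{H^1}^2\le(1+\|V\|_\infty)\|u\|_D^2+\|\ell\|\,\|u\|_{H^1}.$$

Together these imply $\|u\|_{H^1}\le H\|\ell\|$. The Fredholm alternative gives existence. □

We next use the Morawetz identity [8]. Let $\Omega$ be a bounded Lipschitz domain, let $Q$ be real and Lipschitz, and set $Mv=x\cdot\nabla v+\frac{d-1}2v$. Then

$$
\begin{aligned}
\int_\Omega\Big(|\nabla v|^2+k^2(Q+x\cdot\nabla Q)|v|^2\Big)={}&-2\operatorname{Re}\int_\Omega\overline{Mv}\,(\Delta v+k^2Qv)\\
&+\int_{\partial\Omega}\Big(2\operatorname{Re}(\overline{Mv}\,\partial_\nu v)+(x\cdot\nu)(k^2Q|v|^2-|\nabla v|^2)\Big).
\end{aligned}\tag{A.1}
$$

This holds for $v\in H^1(\Omega)$ with $\Delta v\in L^2(\Omega)$ and $\partial_\nu v\in L^2(\partial\Omega)$. Such a function has trace in $H^1(\partial\Omega)$ by Nečas' theorem [14, Thm. 4.24]. The next proof uses (A.1) locally, in the spirit of [17].

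**Lemma A.1.** *Let $\operatorname{Im}V\ge0$ in $D$, $x\in D_R$, and $0<\varsigma\le1$. Suppose that on $B(x,r_0)$,*

$$\operatorname{Im}V\ge c\varsigma k^2,\qquad |V-k^2Q|\le C\varsigma k^2,$$

*with $Q$ real and $c\le Q\le C$. Then $\operatorname{Im}G(x)\le Ck^{d-2}/\varsigma$. If also $|\nabla Q|\le C$, then*

$$\operatorname{Im}G(x)\le C(k^{d-2}+k^{d-3}/\varsigma).$$

*Proof.* Move $x$ to the origin and write $B_r=B(0,r)$. The function $p=\operatorname{Im}G$ solves $-\Delta p-k^2Qp=F$, where $F=\operatorname{Im}((V-k^2Q)G)$. By (3.3),

$$\|p\|^2_{B_{r_0}}\le\frac{Cp(0)}{\varsigma k^2},\qquad \|F\|^2_{B_{r_0}}\le C\varsigma k^2p(0). \tag{A.2}$$

Interior regularity at scale $1/k$ gives

$$p(0)^2\le C\big(k^d\|p\|^2_{B_{1/k}}+k^{d-4}\|F\|^2_{B_{1/k}}\big). \tag{A.3}$$

The first assertion follows from (A.2) and (A.3).

For the second, let $e(r)=\int_{B_r}(|\nabla p|^2+k^2Qp^2)$. Norms without subscripts are taken over $B_{r_0}$. For $1/k\le r\le r_0/2$, identity (A.1) on $B_r$ gives

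$$e\le(r+C_1/k)\,e'+Cr\,e+Cr\|F\|\sqrt e .$$

Thus $Y=(e/(r+C_1/k))^{1/2}$ satisfies $Y'\ge-CY-Cr^{-1/2}\|F\|$. Gronwall's inequality gives

$$k\,e(1/k)\le C\big(e(r)/r+r\|F\|^2\big).$$

Caccioppoli's inequality gives $e(r)\le C(k^2\|p\|^2+k^{-2}\|F\|^2)$. Substituting these bounds into (A.3) and using (A.2), we obtain

$$p(0)^2\le Ck^{d-3}\Big(\frac{k^2}r\|p\|^2+r\|F\|^2\Big)\le Ck^{d-3}\Big(\frac1{\varsigma r}+\varsigma k^2r\Big)p(0).$$

Choose $r=\min\{r_0/2,\,1/(\varsigma k)\}$. □

**Lemma A.2.** *There is $R_2=R_2(R_1,K,q_{\min})$ such that, under Assumption 2.1 and the second alternative of Assumption 2.2,*

$$k^2\|G_a\|^2_{D_C}\le C\big(k^2\|G_a\|^2_{\partial D}+k^{d-1}\big)\qquad\forall a\in[-1,1].$$

*Proof.* We use a weight that is constant at large radius, as in [4]. Write $r=|x|$. The function $q+x\cdot\nabla q$ is at least $q_{\min}/2$ for $r\le r_1$, where $r_1<R_1$ is small. It is at least $-C_2$ for $r\le R_1$, and it equals $1$ for $r>R_1$.

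Choose $b\in C_c^\infty(0,\infty)$ with $b\ge0$ and

$$(rb^2)'\ge0\ \text{ on }(0,r_1),\qquad (rb^2)'\ge C_2+1\ \text{ on }[r_1,R_1],\qquad (rb^2)'\ge-\tfrac12\ \text{ on }(R_1,\infty).$$

Let $R_2=\max\operatorname{supp}b$, $\varphi(r)=-\int_r^\infty b$, and $Q=q+b^2$. Then $Q+x\cdot\nabla Q\ge c$.

Suppose $-\Delta p-k^2qp=F$ in $D$ and $\partial_\nu p=ikp$ on $\partial D$. The function $v=e^{k\varphi}p$ satisfies

$$\Delta v+k^2Qv=2kb\,\partial_rv+k(\Delta\varphi)v-e^{k\varphi}F.$$

Since $b$ is smooth, nonnegative, and compactly supported away from zero, $b+|b'|\le C\sqrt{rb}$. Therefore

$$
\begin{aligned}
-2\operatorname{Re}\Big[\overline{Mv}\,\big(2kb\,\partial_rv+k(\Delta\varphi)v\big)\Big]&\le-4krb|\partial_rv|^2+Ck\sqrt{rb}\,|v||\partial_rv|+Ck|v|^2\\&\le Ck|v|^2.
\end{aligned}
$$

Near $\partial D$ we have $v=p$ and $Q=1$. With $\nabla_T$ the tangential gradient, the boundary integrand in (A.1) is at most

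$$Ck^2|p|^2+Ck|p||\nabla_Tp|-c|\nabla_Tp|^2\le Ck^2|p|^2.$$

Insert these bounds into (A.1), apply Young's inequality to the term containing $F$, and use $\varphi\le0$. For $k\ge k_0$ this gives

$$k^2\|p\|^2_{D_C}\le k^2\|v\|_D^2\le C\big(k^2\|p\|^2_{\partial D}+\|F\|_D^2\big). \tag{A.4}$$

Finally, let $G^\sharp$ be the function (3.1) for the potential $k^2q+ik$, with the same source point as $G_a$. Lemma A.1 with $\varsigma=1/k$ and identity (3.3) give

$$k^2\|G^\sharp\|_D^2+k^2\|G^\sharp\|^2_{\partial D}\le Ck^{d-1}.$$

Apply (A.4) to $p=G_a-G^\sharp$, for which $F=-ikG^\sharp$. □

## Appendix B. Proof of Lemma 5.1

Fix $m\in\mathcal M$. Put $b=(d-2)/2$, $R=e^4$, and $E=E_m(t)$. The data $R^{-b}Y_m$ on the outer sphere have norm $\sqrt R$. They produce the solution $|x|^{-b}\widetilde U(\zeta)Y_m$, where

$$\widetilde U''+k^2W\widetilde U=0,\qquad \widetilde U'(4)-(b+ikR)\widetilde U(4)=kR, \tag{B.1}$$

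and $\widetilde U'(-L)=(b-ike^{-L})\widetilde U(-L)$. Here $W=\Psi-\lambda_m/k^2$, so

$$W=E-2\zeta^2\ \text{ on }[-1,1],\qquad W\le-\tfrac14\ \text{ on }(-\infty,-\tfrac34]\cup[\tfrac34,3]. \tag{B.2}$$

*Step 1: Removal of the inner boundary.* Let $\kappa'=(\lambda_m-498k^2)^{1/2}\in[k,2k]$. Let $f$ be the real solution of the ODE that equals $e^{\kappa'(\zeta+2)}$ for $\zeta\le-2$. Let $U$ be the complex multiple of $f$ that satisfies (B.1).

On $[-L,-2]$, the function $\widetilde U$ is a multiple of

$$e^{\kappa'(\zeta+2)}+\varrho\,e^{-2\kappa'(L-2)}e^{-\kappa'(\zeta+2)},\qquad|\varrho|\le1.$$

In the variables $(f,f'/k)$, the transfer matrices of the ODE on $[-2,4]$ and their inverses are bounded by $e^{Ck}$, with $C$ independent of $L$. Since $f$ is real, this also gives $|f'(4)-(b+ikR)f(4)|\ge e^{-Ck}$. For $L$ sufficiently large, it follows that $|\widetilde U-U|\le e^{-k}$ on $[-2,4]$. We fix such an $L$. It now suffices to estimate $U$. Set $X=\|U\|_{L^2(-1,1)}$.

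*Step 2: Decay in the barrier.* Since $f$ is real, (B.1) gives $|U(4)|\le1$ and $|U'(4)|\le Ck$. On $[2,4]$,

$$(|U'|^2+k^2W|U|^2)'=2k^2e^{2\zeta}|U|^2.$$

Integration gives $\|U\|_{L^2(2,4)}\le C(1+|U(2)|)$.

Choose $\zeta_1\in[\frac34,\frac45]$ with $|U(\pm\zeta_1)|\le CX$, and $\zeta_2\in[\frac52,3]$ with $|U(\zeta_2)|\le C(1+|U(2)|)$. By (B.2) and the maximum principle,

$$|U(\zeta)|\le|U(\zeta_1)|e^{-k(\zeta-\zeta_1)/2}+|U(\zeta_2)|e^{-k(\zeta_2-\zeta)/2}\quad\text{on }[\zeta_1,\zeta_2].$$

Taking $\zeta=2$ shows that $|U(2)|\le1+X$ for large $k$. On $(-\infty,-\zeta_1]$ we have $f'/f\ge k/2$, again by (B.2). Together these facts give

$$|U(\zeta)|\le Ce^{-k/40}(1+X)\qquad\text{for }0.85\le|\zeta|\le2. \tag{B.3}$$

*Step 3: Proof of (b).* Let $\vartheta\in C_c^\infty(-1,1)$ equal one on $[-0.85,0.85]$. By (B.3) and the ODE,

$$\|(-k^{-2}\partial_\zeta^2+2\zeta^2-E)(\vartheta U)\|_{L^2(\mathbb R)}\le Ce^{-k/40}(1+X).$$

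The spectrum of the oscillator $-k^{-2}\partial_\zeta^2+2\zeta^2$ is $\{\sqrt2(2j+1)/k: j\ge0\}$. If $m$ is not resonant, the spectral theorem and (B.3) give $X\le Ce^{-k/80}(1+X)$. Hence $X\le Ce^{-k/80}$ for large $k$. Sobolev's inequality and the respective equations give $\sup_{[-1,1]}|U|\le Ck^2X$ and $\sup|Y_m|\le Ck^2$. This proves (b).

*Step 4: Proof of (a).* Let $\theta(\zeta,t)=\arg(f'-bf+ikRf)$, chosen continuously and independently of $t$ for $\zeta\le-2$. Differentiating the ODE in $t$ gives

$$(f'\,\partial_tf-f\,\partial_tf')'=k^2\sigma\chi f^2.$$

Consequently,

$$\partial_t\theta(4,t)=\frac{k^3R\sigma\int\chi f^2\,d\zeta}{(f'(4)-bf(4))^2+k^2R^2f(4)^2}=\frac{k\sigma}R\int\chi|U|^2\,d\zeta. \tag{B.4}$$

As $\zeta$ increases, $\theta$ crosses multiples of $\pi$ exactly at the zeros of $f$, always upward. Thus $\theta(4,t)/\pi$ is the number of zeros of $f$ in $(-\infty,4]$, up to $O(1)$. We count these zeros in three regions.

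* On $[-\frac34,\frac34]$ there are $kE/(2\sqrt2)+O(1)$ zeros. Indeed, extend $f$ from this interval to $\mathbb R$ as a solution of the oscillator equation, which adds at most two zeros. Then apply Sturm comparison with the Hermite functions.
* Each of $(-\infty,-\frac34]$ and $[\frac34,2]$ contains at most one zero, by (B.2).
* On $[2,4]$ the ODE does not depend on $t$. By Sturm separation, the number of zeros varies by at most one.

Since $E_m(1)-E_m(-1)=2\sigma$, we obtain $\theta(4,1)-\theta(4,-1)=\pi\sigma k/\sqrt2+O(1)$. Integrating (B.4) gives

$$\int_{-1}^1\!\int\chi|U|^2\,d\zeta\,dt=\frac{\pi R}{\sqrt2}+O(1/k).$$

By (B.3), the inner integral is at most $X^2+Ce^{-k/20}(1+X^2)$. Hence $\mathbb E X^2\ge c$, which proves (a).

*Step 5: Proof of (c).* For $d=2$ the eigenvalues are squares of integers, each with multiplicity at most two.

For $d=3$, fix the azimuthal number $n$. In that sector the unperturbed eigenvalues $(l+\frac12)^2$, $l\ge|n|$, are simple and have gaps at least $2$. First-order perturbation theory gives, uniformly in $l$ and $n$,

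$$\lambda_{l,n}=(l+\tfrac12)^2+k^{-8}\,\frac{2l(l+1)-2n^2-1}{(2l-1)(2l+3)}+O(k^{-16}).$$

For modes in $\mathcal M$ we have $l\le23k$. Their eigenvalues therefore differ by at least $ck^{-10}$ unless both $l$ and $|n|$ agree. In both dimensions, the difference of any two eigenvalues is within $O(k^{-8})$ of an integer.

Suppose $m$ and $m'$ are resonant at the same $t$. Since $k$ is an integer,

$$|\lambda_m-\lambda_{m'}-\sqrt2\,p|\le2k^2e^{-k/80}$$

for some integer $p$ with $|p|\le k^2$. If $p\ne0$, then $\operatorname{dist}(\sqrt2\,p,\mathbb Z)\ge1/(4|p|)\ge1/(4k^2)$, which is impossible for large $k$. Thus $p=0$, and the eigenvalue gaps leave at most two resonant modes. □
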